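\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\prf}{\smallskip\noindent{\it Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Lehmer's Phenomenon, Freezing at Negative Temperature,\\ and the Lowest Local Maximum of Random Characteristic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the height of the {\em lowest} local maximum of the modulus of the characteristic polynomial of a large $N\times N$ random unitary (CUE) matrix. It is of order $N^{-25/24}$, and after rescaling it converges in law to an explicit multiple of ${\bf e}_1^{2/3}{\bf e}_2^{3/8}$, where ${\bf e}_1,{\bf e}_2$ are independent exponential variables. With probability tending to one it does not lie between the two closest eigenvalues. For the circular $\beta$-ensemble we prove the corresponding limit law when $3-2\sqrt2<\beta<3+2\sqrt2$, and we find the exponent for every $\beta>0$. The free energy of the local maxima freezes at a negative temperature, and the transition is of first order exactly in the above range of $\beta$. The analogue for the Riemann zeta-function is stated as a conjecture.
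\end{abstract}
\maketitle

Hardy's function
\be
Z(t)=e^{i\vartheta(t)}\zeta(1/2+it),
\ee
where $\vartheta$ is the Riemann--Siegel phase, is real for real $t$. The Riemann Hypothesis requires that for large $t$ its local maxima be positive and its local minima negative \cite{Ed}. Lehmer discovered that this sometimes comes close to failing: near $t=7005$ there is a local maximum of height about $0.004$ \cite{Leh,Ed}. One would like to know how low the local maxima of $|Z(t)|$ should be expected to get. We answer this question in the random matrix model of the zeta-function.

The {\em highest} local maximum is now well understood. Fyodorov, Hiary and Keating \cite{FHK} treated the logarithm of a CUE characteristic polynomial as a logarithmically correlated energy landscape. They predicted that the maximum of the modulus is of order $N/(\log N)^{3/4}$, and that its logarithm fluctuates according to an explicit law, that of a sum of two independent Gumbel variables of equal weight. This has been proved, up to the value of an additive constant, in a series of papers \cite{max,PZ} ending with \cite{LNPZ}. The predicted order of magnitude has also been established for the zeta-function on typical intervals of constant length \cite{ABR}.

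Less is known about the other local maxima. Their mean square has been computed \cite{CG}, as have moments of the derivative of the characteristic polynomial at its zeros \cite{HKO}. Lehmer's phenomenon is usually studied through the distance between neighbouring zeros. The smallest gap between CUE eigenvalues is of order $N^{-4/3}$ and its limit law is known \cite{BB}; see \cite{FW,gaps} for other circular ensembles. Powers of the modulus converge to Gaussian multiplicative chaos for subcritical exponents greater than $-1$ \cite{LN}, beyond which they cease to be integrable. We know of no earlier determination, even at the level of the exponent, of the height $m_N$ of the lowest local maximum.

There are two obvious guesses. The smallest gap should carry a maximum of height roughly $N^{-2/3}$. On the other hand, a Gaussian landscape is symmetric, which suggests $N^{-1}$. The truth is smaller than both. Heuristically, there are $N^{1-x^2}$ gaps around which the polynomial has size $N^{-x}$. A proportion $N^{-3s}$ of these are shorter than the mean spacing by a factor $N^{-s}$, and this lowers their maxima by a further factor $N^{-2s}$. The largest value of $x+2s$ subject to $x^2+3s\le1$ is $25/24$. We shall prove that for the CUE
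\be\label{cue}
N^{25/24}\,m_N\ \Longrightarrow\ C\,{\bf e}_1^{2/3}\,{\bf e}_2^{3/8},\qquad
C=\left(\frac{3\pi\,\Gamma(7/16)\,G(7/2)}{4\,G(9/4)^2}\right)^{2/3}\approx3.46 .
\ee
Here $\Rightarrow$ denotes convergence in law as $N\to\infty$, $G$ is the Barnes function, and ${\bf e}_1,{\bf e}_2$ are independent exponential variables of mean one. Thus $\log m_N$ also fluctuates like a sum of two Gumbel variables, but their weights are unequal and there is no $\log\log N$ correction.

To state the general result, put $\T=\mathbb R/2\pi\mathbb Z$ and $\Delta(x,y)=|e^{ix}-e^{iy}|$. The circular $\beta$-ensemble $\PP_N$ has density
\be\label{dens}
\varrho(\phi)=\frac{\Gamma(1+\beta/2)^N}{\Gamma(1+\beta N/2)}\prod_{j<k}\Delta(\phi_j,\phi_k)^\beta
\ee
with respect to $\prod_jd\phi_j/2\pi$. The CUE is the case $\beta=2$. (Our $\beta$ is the Dyson index, not the inverse temperature of \cite{FHK}.) Let
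\[
P_N(z)=\prod_{j=1}^N(1-ze^{-i\phi_j}),\qquad p_N(\theta)=P_N(e^{i\theta}),\qquad X_N(z)=\log|P_N(z)|\quad(|z|<1).
\]
The points $\phi_j$ cut $\T$ into $N$ gaps. On each of them $\log|p_N|$ is strictly concave, so $|p_N|$ has exactly one local maximum there. Let $\theta_j$ be the midpoint of the $j$th gap, $g_j$ its length, and $v_j$ the height of its maximum, so that $m_N=\min_jv_j$. We set
\be\label{par}
q=\frac{\beta+1}2,\qquad a=2\beta-q,\qquad \lambda=\frac{q^2}{2\beta},\qquad \kappa=\frac{1+\lambda}{q},\qquad \sigma=\frac{1-\lambda}{2q}.
\ee
Note that $a>-1/2$, that $\kappa-2\sigma=q/\beta$, and that $\lambda<1$ if and only if $3-2\sqrt2<\beta<3+2\sqrt2$.

We shall use the following known results.

(A) By the Morris integral \cite{KS}, for $s>-1$,
\[
\E|p_N(0)|^s=\prod_{j=0}^{N-1}\frac{\Gamma(1+\beta j/2)\,\Gamma(1+s+\beta j/2)}{\Gamma(1+s/2+\beta j/2)^2}\sim c_\beta(s)N^{s^2/2\beta},
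\]
where $c_\beta(s)>0$ and $c_2(s)=G(1+s/2)^2/G(1+s)$.

(B) For fixed $\theta_1\ne\theta_2$,
\[
\frac{\E|p_N(\theta_1)p_N(\theta_2)|^a}{(\E|p_N(0)|^a)^2}\to\Delta(\theta_1,\theta_2)^{-a^2/\beta}.
\]
This Fisher--Hartwig formula is due to Widom \cite{Wid} for $\beta=2$. For general $\beta$ it is proved in the recent preprint \cite{CMNN}.

(C) Put $\ell=\log^2N$, and call a configuration {\em rigid} if the number of its points in every arc differs from the mean by at most $\ell$. For every $A$, rigidity fails with probability $O(N^{-A})$. The same holds with any fixed positive multiple of $\ell$ \cite[(1.8)]{Lam}.

(D) The field $X_N$ converges in law, locally uniformly in the disc, to a centred Gaussian field $X$ with covariance $-\beta^{-1}\log|1-z\bar w|$ \cite[Proposition 2]{LN}. For $\lambda<1$ the multiplicative chaos
\[
M(d\theta)=\lim_{\rho\uparrow1}\,(1-\rho^2)^{\lambda}e^{-qX(\rho e^{i\theta})}\frac{d\theta}{2\pi}
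\]
exists and has mean $d\theta/2\pi$. Off the diagonal, $M\otimes M$ has mean $\Delta(\theta_1,\theta_2)^{-2\lambda}d\theta_1d\theta_2/4\pi^2$ \cite{Ber}. The total mass $M(\T)$ has the law of ${\bf e}_2^{-\lambda}/\Gamma(1-\lambda)$, as predicted by Fyodorov and Bouchaud and proved by Remy \cite{FB}.

We record all the low maxima in a point process on $\T\times[0,\infty)$, with the vague topology:
\be\label{xi}
\Xi_N=\sum_{j=1}^N\delta_{(\theta_j,y_j)},\qquad y_j=K_\beta N^{1+\lambda}v_j^{\,q},\qquad
K_\beta=\frac{(4/\beta)^\beta\,\Gamma(1+\beta/2)^2\,c_\beta(a)}{\pi(\beta+1)} .
\ee

\stm{Theorem 1}{\it Let $3-2\sqrt2<\beta<3+2\sqrt2$. Then $(X_N,\Xi_N)\Rightarrow(X,\Xi)$, where, given $X$, the process $\Xi$ is Poisson with intensity $M(d\theta)\,dy$. In particular,
\be\label{law}
N^{\kappa}m_N\ \Longrightarrow\ \left(\frac{\Gamma(1-\lambda)}{K_\beta}\right)^{1/q}{\bf e}_1^{1/q}\,{\bf e}_2^{\lambda/q}.
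\ee
The gap containing the lowest maximum has length $N^{-1-\sigma+o(1)}$, where $o(1)$ tends to zero in probability.}
\medskip

For $\beta=2$ we have $q=3/2$, $a=5/2$ and $\lambda=9/16$, which gives (\ref{cue}). The gap then has length $N^{-55/48+o(1)}$, far more than $N^{-4/3}$. For $\beta=1$ and $\beta=4$ the exponent $\kappa$ is $3/2$ and $57/80$ respectively.

The proof borrows three ideas. A close pair of eigenvalues is treated as a double charge, as in the work on small gaps \cite{FW,gaps}. The field $X_N$ is shifted by a small deformation of the circle, following Johansson \cite{Joh} (see also \cite{Lam}). The chaos is then recognized from its response to such shifts, as in Shamov's characterization \cite{Sha}. We combine these so that only the correlations of one and two gaps are needed.

Implied constants may depend on $\beta$ and on parameters described as fixed. In a rigid configuration all gaps are $O(\ell/N)$, and for smooth $f$, any $\theta$ and any $\epsilon>0$,
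\be\label{rig}
\sum_jf(\phi_j)=N\int_\T f\,\frac{d\theta}{2\pi}+O(\ell\|f'\|_1),\qquad
\sum_j\frac{1}{\max(\epsilon,\Delta(\theta,\phi_j))}\ll\frac{\ell}{\epsilon}+N\ell\log N .
\ee

The first step is to single out one gap, with midpoint $\theta$, length $g$ and height $v$. Let $\omega$ be the set of the $N-2$ points other than its endpoints, and let $R(x)=\prod_{\phi\in\omega}\Delta(x,\phi)$. By (\ref{dens}), the expected number of gaps with data in $dg\,d\theta\,d\omega$ is
\be\label{exact}
\frac{A_N}{2\pi}\left[2\sin\frac g2\;R\Big(\theta-\frac g2\Big)R\Big(\theta+\frac g2\Big)\right]^\beta
{\bf 1}\{\omega\mbox{ avoids the gap}\}\;dg\,\frac{d\theta}{2\pi}\,\PP_{N-2}(d\omega),
\ee
where
\[
A_N=N(N-1)\,\Gamma(1+\beta/2)^2\,\frac{\Gamma(1+\beta(N-2)/2)}{\Gamma(1+\beta N/2)}\sim\Gamma(1+\beta/2)^2(2/\beta)^\beta N^{2-\beta}.
\]
Since $\log R$ is concave on the gap, (\ref{exact}) is at most
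\be\label{major}
\frac{A_N}{2\pi}\,g^\beta R(\theta)^{2\beta}\,dg\,\frac{d\theta}{2\pi}\,\PP_{N-2}(d\omega)
=(1+o(1))\,dy'\,\frac{d\theta}{2\pi}\,\tilde\PP_\theta(d\omega).
\ee
Here $y'=K_\beta N^{1+\lambda}(g^2R(\theta)/4)^q$, and $\tilde\PP_\theta$ is the probability measure proportional to $R(\theta)^a\,\PP_{N-2}$. The equality follows from (A) and the identity $2-\beta+a^2/2\beta=1+\lambda$. It explains the choice of $K_\beta$, and its error depends only on $N$.

We also have $v\ge|p_N(\theta)|=4\sin^2(g/4)R(\theta)$. The rescaled height $y$ therefore satisfies $y\gg y'$ always, and $y\ge(1-o(1))y'$ when $g\to0$. Hence, for every $\beta>0$, every arc $I$ and every $U>0$,
\be\label{one}
\E\,\#\{j:\theta_j\in I,\ y_j\le U\}\ll|I|\,U .
\ee
Similarly, for fixed $0<t<2\beta+1$ and any interval $B\subset(0,2\pi)$, the left side of (\ref{major}) and (A) with $s=2\beta-t$ give
\be\label{mom}
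\E\sum_{j:\,g_j\in B}v_j^{-t}\ll N^{1+t^2/2\beta}\int_B(Ng)^{2(q-t)}\frac{dg}{g}.
\ee

Suppose now that $\lambda<1$, so that $\sigma>0$, and fix $U$. If $y_j\le U$ then $v_j\ll N^{-\kappa}$. Apply (\ref{mom}) with $t=q+\eta$, taking $B=(N^{-1-s},2\pi)$ if $\eta>0$ and $B=(0,N^{-1-s})$ if $\eta<0$. The expected number of gaps with $y_j\le U$ and $g_j\in B$ is then $O(N^{2\eta(s-\sigma)+\eta^2/2\beta})$. Choosing $|\eta|$ small, we obtain for every fixed $\epsilon>0$
\be\label{length}
\E\,\#\{j:\ y_j\le U,\ g_j\notin[N^{-1-\sigma-\epsilon},N^{-1-\sigma+\epsilon}]\}\to0 .
\ee

We next show that these gaps have no close neighbours. Put $\tau=\exp\sqrt{\log N}$. Say that $\omega$ is {\em clear} at $\theta$ if it is rigid and has no point within $1/(N\tau)$ of $\theta$. By (\ref{rig}) the logarithmic derivative of $R$ near $\theta$ is then $O(N\tau\ell)$, so
\be\label{flat}
R(x)=(1+o(1))R(\theta)\qquad\mbox{for }|x-\theta|\le2/(N\tau^{3/2}).
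\ee
Call a gap {\em isolated} if $g\le1/(N\tau^2)$ and $\omega$ is clear at its midpoint. For such gaps, (\ref{exact}) equals (\ref{major}) and $y$ equals $y'$, both up to uniform factors $1+o(1)$. Let $\Xi_N^*$ be the part of $\Xi_N$ coming from isolated gaps. All our estimates remain valid if the thresholds defining rigidity and isolation are changed by constant factors.

\stm{Lemma 1}{\it Let $\lambda<1$. With $\tilde\PP_\theta$-probability tending to one, $\omega$ is clear at $\theta$ and $R(\theta)\ge N^{2-\kappa+\sigma}$. For fixed $U$ we have $\E(\Xi_N-\Xi^*_N)\{y\le U\}\to0$.}

\prf Take $\theta=0$. Since $2a>-1$, the Cauchy--Schwarz inequality with (A) and (C) shows that rigidity fails with $\tilde\PP_0$-probability $O(N^{-A})$ for every $A$. For small $\eta>0$, (A) gives $\tilde\E_0R(0)^{-\eta}\ll N^{-a\eta/\beta+\eta^2/2\beta}$. As $a/\beta=2-\kappa+2\sigma$, Markov's inequality yields the lower bound on $R(0)$.

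For a function $\psi$ on $\T$ write
\[
J_\psi(x,y)=\frac{\psi(x)-\psi(y)}{2}\cot\frac{x-y}{2}.
\]
Let $\psi$ be odd, equal to $(Nx)^{1/2}$ on $[0,1/N]$, to $2-Nx$ on $[1/N,2/N]$, and to zero on $[2/N,\pi]$. Integration by parts, which is legitimate because $a>-1/2$, gives
\[
\tilde\E_0\sum_j\Big[\psi'(\phi_j)+\frac a2\,\psi(\phi_j)\cot\frac{\phi_j}2\Big]=-\beta\,\tilde\E_0\sum_{j<k}J_\psi(\phi_j,\phi_k).
\]
The bracket is at least $(\frac12+\min(a,0))N(N|\phi_j|)^{-1/2}$ when $|\phi_j|<1/N$. It is $O(N)$ when $1/N<|\phi_j|<2/N$, and zero otherwise. Since $\psi'\ge-N$ and $|\psi|\le1$, we have $-J_\psi\le\min(N,2/\Delta)$. Moreover $J_\psi$ vanishes unless one of its arguments is within $2/N$ of $0$. By (\ref{rig}), $-\sum J_\psi$ is therefore at most $O(N\ell^3)$ on rigid configurations, and it is always at most $N^3$. It follows that
\[
\tilde\E_0\sum_{|\phi_j|<1/N}(N|\phi_j|)^{-1/2}\ll\ell^3 .
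\]
The probability of a point within $1/(N\tau)$ of $0$ is thus $O(\ell^3\tau^{-1/2})=o(1)$.

Gaps with $y\le U$ and $g>1/(N\tau^2)$ are negligible by (\ref{length}). By (\ref{major}), the expected number of the remaining non-isolated gaps with $y\le U$ is $O(U\,\tilde\PP_0(\omega\mbox{ is not clear}))=o(1)$.\eop

The second step is to bound the correlation between two gaps.

\stm{Lemma 2}{\it Uniformly in $U>0$, the expected number of ordered pairs of distinct isolated gaps with midpoints in $d\theta_1,d\theta_2$ and rescaled heights at most $U$ is bounded by
\[
C_N(\Delta)\,U^2\Delta^{-2\lambda}\,\frac{d\theta_1\,d\theta_2}{4\pi^2},\qquad\Delta=\Delta(\theta_1,\theta_2),
\]
where $C_N(\Delta)$ is uniformly bounded for large $N$, and tends to $1$ for each fixed $\Delta>0$.}

\prf Two isolated gaps have four distinct endpoints, and $\Delta\gg1/(N\tau)$ is much larger than their lengths. Let $R$ now be formed from the other $N-4$ points. By (\ref{flat}), and up to factors $1+o(1)$, the heights are $g_i^2\Delta^2R(\theta_i)/4$ and the weight corresponding to (\ref{exact}) is
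\[
\frac{A_NA_{N-2}}{4\pi^2}\,\Delta^{4\beta}\prod_{i=1,2}g_i^\beta R(\theta_i)^{2\beta}.
\]
Integrating over $g_1,g_2$ as in (\ref{major}), and dropping the conditions on the other points, bounds the required density by
\[
(1+o(1))\,U^2\Delta^{4\beta-4q}\,\frac{\E|p_{n}(\theta_1)p_{n}(\theta_2)|^a}{(\E|p_{n}(0)|^a)^2},\qquad n=N-4 .
\]
Put $c=a^2/\beta$, so that $4\beta-4q-c=-2\lambda$. In view of (A) and (B), it remains to show that
\be\label{two}
\E|p_n(\theta_1)p_n(\theta_2)|^a\ll(n/\Delta)^{c}.
\ee
Bounds of this kind appear in \cite{AN,CMNN}; we include a short proof.

By the theorem of Killip and Nenciu \cite{KN} (see \cite[\S1.2]{LN}), $P_n(z)$ has the law of $(1-uB_{n-1}(z))\prod_{k=0}^{n-2}(1-\alpha_kB_k(z))$. Here $u,\alpha_0,\alpha_1,\dots$ are independent and rotation invariant, $|u|=1$, and $|\alpha_k|^2$ has the law ${\rm Beta}(1,\beta(k+1)/2)$. For $|z|=1$,
\[
B_0=z,\qquad B_{k+1}=zB_k\,\frac{\overline{1-\alpha_kB_k}}{1-\alpha_kB_k}.
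\]
Let $z_1=e^{i\theta_1}$, $z_2=e^{i\theta_2}$, $w=z_1\bar z_2$, and
\[
D_k=B_k(z_1)\overline{B_k(z_2)},\qquad F_k=\prod_{j<k}|1-\alpha_jB_j(z_1)|^a\,|1-\alpha_jB_j(z_2)|^a .
\]
Conditionally on $\alpha_0,\dots,\alpha_{k-1}$,
\[
\E_kF_{k+1}=F_k\Big(1+\frac ck(1+{\rm Re}\,D_k)+O(k^{-2})\Big),\qquad
\E_k(F_{k+1}D_{k+1})=wF_kD_k\,(1+O(k^{-1})).
\]
To see this, expand in $\alpha_k,\bar\alpha_k$ when $|\alpha_k|\le1/2$, and use rotation invariance and $\E|\alpha_k|^2=2/(\beta k)+O(k^{-2})$. The event $|\alpha_k|>1/2$ has exponentially small probability, and on it the angular averages are bounded because $2a>-1$.

For $k\ge k_0=\lceil(2c+2)/\Delta\rceil$, the quantity
\[
\tilde F_k=F_k\Big(1+\frac ck\,{\rm Re}\,\frac{D_k}{1-w}\Big)
\]
lies between $F_k/2$ and $3F_k/2$. The two estimates above give $\E_k\tilde F_{k+1}=\tilde F_k(1+c/k+O(1/(k^2\Delta)))$. Hence $\E F_{n-1}\ll(n/k_0)^c\,\E F_{k_0}$ if $n>k_0$. By Cauchy--Schwarz and (A) we have $\E F_k\ll k^{2c}$ for all $k\ge1$, and the factors involving $u$ have bounded conditional mean. This proves (\ref{two}) both for $n>k_0$ and for $n\le k_0$.\eop

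The third step describes how the heights respond to a shift of the field. It is valid for every $\beta>0$. Fix finitely many real numbers $b_l$, and let $|z_l|\le1-r$ with $r\ge\ell^3/N$. Put
\be\label{LhV}
L=\sum_lb_lX_N(z_l),\qquad h(\theta)=-\frac1\beta\sum_lb_l\log|1-\bar z_le^{i\theta}|,\qquad
V=-\frac1\beta\sum_{l,l'}b_lb_{l'}\log|1-\bar z_lz_{l'}| .
\ee

\stm{Lemma 3}{\it There is a diffeomorphism $\Theta$ of $\T$, with $\Theta(x)=x+O(1/N)$ and $\Theta'=1+o(1)$, which acts on rigid configurations by multiplying each height $v_j$ by $e^{h(\theta_j)+o(1)}$. For every $F\ge0$ vanishing on non-rigid configurations,
\be\label{shift}
\E\big[e^{L-V/2}F(\phi)\big]=(1+o(1))\,\E F(\Theta\phi).
\ee
All errors are uniform in the configuration, in $F$ and in the $z_l$.}

\prf Let $\psi(x)=-\frac2\beta\sum_lb_l\,{\rm Im}\log(1-\bar z_le^{ix})$. Let $\Theta_s$ be the flow of the vector field $\psi/N$, and put $\Theta=\Theta_1$. We have $\psi=O(1)$, while $\|\psi'\|_\infty$, $\|h'\|_\infty$, $\|\psi''\|_1$ and $\|(h'\psi)'\|_1$ are all $O(1/r)$. This gives the bounds on $\Theta$, and shows that the flow changes the rigidity threshold by $O(1)$.

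Put $f_w(x)=e^{ix}/(1-we^{ix})$. Since $-\log(1-\bar ze^{ix})=\int_0^{\bar z}f_w(x)\,dw$ and $\cot\frac{x-y}2=i\frac{e^{ix}+e^{iy}}{e^{ix}-e^{iy}}$, we have the identity
\[
J_\psi(x,y)=h(x)+h(y)+\frac2\beta\sum_lb_l\,{\rm Re}\int_0^{\bar z_l}wf_w(x)f_w(y)\,dw ,
\]
with $J_\psi(x,x)=\psi'(x)$. By (\ref{rig}), $\sum_jf_w(\phi_j)\ll\ell/(1-|w|)$. As $L=-\beta\sum_jh(\phi_j)$ and $\ell^2/(Nr)=o(1)$, it follows that
\[
\frac1N\sum_jJ_\psi(x,\phi_j)=h(x)+o(1),\qquad\frac{\beta}{2N}\sum_{j,k}J_\psi(\phi_j,\phi_k)=-L+o(1).
\]
Along the flow, $\log\Delta(x,y)$ has derivative $J_\psi(x,y)/N$. The first estimate therefore shows that, when $x$ and all the $\phi_j$ are moved by $\Theta$, the value $|p_N(x)|$ is multiplied by $e^{h(x)+o(1)}$. Since $h$ varies by $o(1)$ on each gap, the statement about heights follows.

Let $\varrho_s=\varrho(\Theta_s\phi)\prod_j\Theta_s'(\phi_j)$ and $L_s=L(\Theta_s\phi)$. With all sums evaluated at $\Theta_s\phi$, the second estimate and (\ref{rig}) give
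\[
\frac{d}{ds}\log\varrho_s=\frac\beta{2N}\sum_{j,k}J_\psi+\frac{1-\beta/2}{N}\sum_j\psi'=-L_s+o(1),\qquad
\frac{dL_s}{ds}=-\beta\int_\T h'\psi\,\frac{d\theta}{2\pi}+o(1)=V+o(1).
\]
The last equality is Parseval's identity. Integrating over $0\le s\le1$ gives $\varrho_1e^{L_1-V/2}=\varrho_0e^{o(1)}$, and (\ref{shift}) follows by changing variables.\eop

The fourth step is to show that low maxima do not cluster. Lemma 2 alone does not do this, because $\Delta^{-2\lambda}$ is not integrable when $\lambda\ge1/2$, as is the case for the CUE. We use a variant of the usual truncation of multiplicative chaos outside its $L^2$ phase (cf.\ \cite{Ber}).

\stm{Lemma 4}{\it Let $\lambda<1$ and $\gamma=(1-\lambda)^2/4$, and fix $U$. Among the points of $\Xi_N^*$ with $y\le U$, let $Y(r_0)$ count those whose angle is within distance $r_0\le1/2$ of the angle of another. Then $\limsup_N\E Y(r_0)\ll r_0^{\gamma}$.}

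\prf Consider partners at distance $\Delta\in(\rho/2,\rho]$, where $\rho=2^{-m}r_0$. By isolation only $\rho\gg1/(N\tau)$ occurs. Put $r=\max(\rho,\ell^3/N)$ and partition $\T$ into $O(1/r)$ arcs of length at most $r$. Let $I$ be one of them, with centre $\theta_I$, and let $z=(1-r)e^{i\theta_I}$. Let $Y_1$ count the points with angle in $I$, and let $Y_2$ count the ordered pairs at the given distance whose first angle is in $I$.

Apply Lemma 3 with $L=bX_N(z)$. Then $e^{V/2}\asymp r^{-b^2/2\beta}$, and $e^{-qh}\asymp r^{qb/\beta}$ within distance $O(r)$ of $I$. So a gap counted in $\Theta\phi$ comes from a gap of $\phi$ that has $y\ll r^{qb/\beta}$ and is isolated, with thresholds relaxed by a factor $2$. Distances between such gaps change by a factor $1+o(1)$. From (\ref{one}) and Lemma 2 we obtain, when $\rho=r$,
\[
\E\big[|P_N(z)|^bY_1\big]\ll r^{1+qb/\beta-b^2/2\beta},\qquad
\E\big[|P_N(z)|^bY_2\big]\ll r^{2-2\lambda+2qb/\beta-b^2/2\beta}.
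\]
Put $W=r^{1+\lambda}|P_N(z)|^{-q}$ and $s=(1-\lambda)/2$. The number of points in $I$ that have a partner is at most
\[
\min(Y_1,Y_2)\le Y_1W^s+Y_2W^{s-1}.
\]
Taking $b=-qs$ and $b=q(1-s)$, we find that both terms have mean $O(r^{1+s(1-\lambda)-\lambda s^2})=O(r^{1+\gamma})$. Summing over $I$ and $\rho$ gives $O(r_0^\gamma)$. For the $O(\log N)$ scales with $\rho<r$, both $\rho$ and $r$ are $N^{-1+o(1)}$, and the same calculation bounds their contribution by $N^{-\gamma+o(1)}$.\eop

We can now prove Theorem 1. By (\ref{one}) and (D), the pairs $(X_N,\Xi_N)$ are tight. Let $(X,\Xi)$ be the limit along a subsequence. By Lemma 1 it is also the limit of $(X_N,\Xi_N^*)$. Since $\Xi_N^*\{y\le U\}\le O(1/r_0)+Y(r_0)$, Lemmas 1 and 4 show that the variables $\Xi_N\{y\le U\}$ are uniformly integrable. Lemma 4 also shows that, almost surely, no two points of $\Xi$ have the same angle.

We first show that the height of a point carries no information about the rest of the process. Let
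\[
\Psi(\theta,X,\xi)=\chi(\theta)H(X)e^{-\xi(\varphi)},
\]
where $\chi\ge0$ and $\varphi\ge0$ are continuous, $\varphi$ has compact support, and $H$ is a bounded Lipschitz function of finitely many values of $X$. Let $f$ be continuous with compact support in $[0,\infty)$. We consider
\be\label{pre}
\E\sum_jf(y_j)\,\Psi\big(\theta_j,X_N,\Xi_N-\delta_{(\theta_j,y_j)}\big).
\ee
By Lemma 1 we may restrict the sum to isolated gaps.

Collapse such a gap to a double point at its midpoint $\theta$. This changes $X_N$ at fixed points by $o(1)$. It multiplies $|p_N(x)|$ by $1+o(1)$ when $|x-\theta|\ge1/(N\tau^{3/2})$. By (\ref{flat}), the two adjacent gaps attain their maxima in that region, both before and after the collapse. So all other heights change by factors $1+o(1)$, and all other midpoints by $o(1)$. The change in $\Psi$ is bounded, and is $o(1)(1+\Xi_N\{y\le U\})$ for a suitable fixed $U$. By uniform integrability its effect on (\ref{pre}) is $o(1)$.

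After the collapse $\Psi$ depends only on $(\theta,\omega)$, so we may integrate over $y'$ in (\ref{major}), which is asymptotically exact for isolated gaps. When $R(\theta)\ge N^{2-\kappa+\sigma}$, the range $g\le1/(N\tau^2)$ covers all $y'\le N^{q\sigma-o(1)}$. By Lemma 1, (\ref{pre}) is therefore $\int f\,dy$ times a bounded quantity independent of $f$, plus $o(1)$. Passing to the limit gives
\be\label{palm}
\E\sum_{(\theta,y)\in\Xi}f(y)\,\Psi\big(\theta,X,\Xi-\delta_{(\theta,y)}\big)=Q(\Psi)\int_0^\infty f\,dy ,
\ee
where $Q$ is a probability measure under which $\theta$ is uniform. Our test functions determine measures, so (\ref{palm}) extends to all nonnegative measurable $f$ and $\Psi$.

In particular $\E\,\Xi=(d\theta/2\pi)\,dy$. Let $\Xi^{[2]}$ be the measure counting ordered pairs of distinct points; it is carried by $\{\theta_1\ne\theta_2\}$. By (\ref{palm}) and symmetry, its mean is the product of a measure in $(\theta_1,\theta_2)$ with $dy_1dy_2$. Lemma 2, dominated convergence and Fatou's lemma then give
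\be\label{second}
\E\,\Xi^{[2]}=\nu(\theta_1,\theta_2)\,\Delta^{-2\lambda}\,\frac{d\theta_1d\theta_2}{4\pi^2}\,dy_1dy_2,\qquad0\le\nu\le1 .
\ee

Next we condition on $X$. Fix the $z_l$ in (\ref{LhV}). By (\ref{shift}), the variables $e^{L-V/2}{\bf 1}\{\mbox{rigid}\}$ have means tending to $1$. This is the mean of their limit in law, so they are uniformly integrable. Lemma 3 thus shows that weighting the limit by $\exp(\sum_lb_lX(z_l)-V/2)$ has the same effect on the law of $\Xi$ as the map $(\theta,y)\mapsto(\theta,ye^{qh(\theta)})$. This multiplies $\E\,\Xi$ by $e^{-qh(\theta)}$, and (\ref{second}) by $e^{-qh(\theta_1)-qh(\theta_2)}$. By the Cameron--Martin formula the same weight turns $M$ into $e^{-qh}M$, so it multiplies the means of $M$ and $M\otimes M$ by the same factors. Since the $b_l$ and $z_l$ are arbitrary, (D) and the uniqueness of Laplace transforms yield
\be\label{cond}
\E[\,\Xi\,|\,X]=M(d\theta)\,dy,\qquad \E[\,\Xi^{[2]}\,|\,X]=\nu(\theta_1,\theta_2)\,M(d\theta_1)M(d\theta_2)\,dy_1dy_2 ,
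\ee
where we set $\nu=0$ on the diagonal.

Let $S_U=U^{-1}\sum\chi(\theta)$, summed over the points of $\Xi$ with $y\le U$. By (\ref{cond}), its conditional mean is $M(\chi)$ and its conditional variance is at most $M(\chi^2)/U$. Hence $S_U\to M(\chi)$ in $L^1$ as $U\to\infty$. Take $f=U^{-1}{\bf 1}_{[0,U]}$ in (\ref{palm}). The points in the support of $\varphi$ contribute $O(1/U)$, and removing any other point does not affect $\Psi$. Letting $U\to\infty$ gives
\[
Q(\Psi)=\E\int_\T\Psi(\theta,X,\Xi)\,M(d\theta).
\]
As $H$ is arbitrary, (\ref{palm}) now says that, conditionally on $X$, the process $\Xi$ satisfies the Mecke equation for the measure $M(d\theta)\,dy$. That equation characterizes the Poisson process with this intensity \cite[Theorem 4.1]{LP}. All subsequential limits thus coincide.

It follows that $\min_jy_j\Rightarrow{\bf e}_1/M(\T)$, with ${\bf e}_1$ independent of $X$. By (D) this is (\ref{law}). The length of the gap is given by (\ref{length}), and Theorem 1 is proved.\eop

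For the zeta-function we can only make a conjecture. Identifying $N$ with $\log(T/2\pi)$, as in \cite{FHK}, we expect the lowest local maximum of $|Z(t)|$ on $[T,T+2\pi]$ to be typically of order $(\log T)^{-25/24}$. The limit law should be modified by the small primes. Inserting the usual arithmetic factor \cite{KS} for the moment of order $-3/2$ suggests that, for very small $u$, the number of local maxima of $|Z(t)|$ lower than $u$ with $t\le T$ is about
\[
K_2\,\mathcal A\,u^{3/2}\int_{2\pi}^{T}\Big(\log\frac{t}{2\pi}\Big)^{25/16}\frac{dt}{2\pi},\qquad
\mathcal A=\prod_p\Big(1-\frac1p\Big)^{9/16}{}_2F_1\Big(-\frac34,-\frac34;1;\frac1p\Big).
\]
Here $K_2\approx0.314$ and $\mathcal A\approx0.79$. For $u=0.004$ and $T=7005$ the expression is about $1.2$. Lehmer's example thus occurs where this heuristic would place it, although a single example is no test of the exponent.

Finally, we turn to freezing. The partition function of \cite{FHK} is an integral of a power of $|p_N|$, and it diverges at the zeros once the exponent reaches $-1$. The corresponding sum over local maxima,
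\[
\mathcal Z_N(t)=\sum_{j=1}^Nv_j^{-t},
\]
is finite for all $t$. In the convention of \cite{FHK} its inverse temperature is $-t/2$.

\stm{Theorem 2}{\it Let $\beta>0$ be arbitrary, and put $t_c=\min(q,\sqrt{2\beta})$ and $\mathfrak f(t)=1/t+t/(2\beta)$. For every fixed $t>0$, in probability,
\[
\frac{\log\mathcal Z_N(t)}{t\log N}\to\mathfrak f(\min(t,t_c)),\qquad\frac{\log m_N}{\log N}\to-\mathfrak f(t_c).
\]
In particular $m_N=N^{-\sqrt{2/\beta}+o(1)}$ when $|\beta-3|\ge2\sqrt2$.}

\prf We may assume rigidity. For $t<t_c$, (\ref{mom}) with $B=(0,O(\ell/N))$ gives $\mathcal Z_N(t)\le N^{1+t^2/2\beta+o(1)}$ in probability.

For the reverse inequality put $r=\ell^3/N$ and $z_j=e^{i\phi_j}$. The function $|p_N(x)|/\Delta(x,\phi_j)$ is log-concave on the union of the two gaps adjacent to $\phi_j$, and equals $|P_N'(z_j)|$ at $\phi_j$. It is therefore at most $|P_N'(z_j)|$ on one of them, and that gap has height at most $r|P'_N(z_j)|$. Hence
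\be\label{der}
\sum_j\big(r|P_N'(z_j)|\big)^{-t}\le2\,\mathcal Z_N(t).
\ee
Fix an integer $m\ge2+2/t$, put $n=\lfloor1/r\rfloor$, and let $F(w)=(n^{-1}\sum_{k=0}^{n-1}w^ke^{-ik\theta})^m$. For large $N$ this polynomial has degree less than $N$. At $z=(1-r)e^{i\theta}$ we have $|F(z)|\gg1$, while $|F(z_j)|\ll d_j^{-m}$ with $d_j=1+\Delta(\theta,\phi_j)/r$. By rigidity $\sum_jd_j^{-2}\ll\ell^3$. Lagrange interpolation at the $z_j$ now gives
\[
\frac1{|P_N(z)|}\ll\bigg|\sum_j\frac{F(z_j)}{P_N'(z_j)(z-z_j)}\bigg|\ll\ell^3\max_j\frac{d_j^{\,2-m}}{r|P_N'(z_j)|}.
\]
Raise this to the power $t$, bound the maximum by a sum, and integrate over $\theta$. With (\ref{der}) we obtain
\[
\int_\T|P_N((1-r)e^{i\theta})|^{-t}\,d\theta\ll\ell^{3t}\,r\,\mathcal Z_N(t).
\]
Lambert \cite[Theorem 1.4]{Lam} proved that, for this $r$ and for $t<\sqrt{2\beta}$, the integral divided by its mean converges in law to an almost surely positive variable, the total mass of a subcritical chaos. By (\ref{shift}) the mean is $\gg r^{-t^2/2\beta}$. Thus $\mathcal Z_N(t)=N^{1+t^2/2\beta+o(1)}$ for all $t<t_c$.

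If $t'<t_c\le t$, then $m_N^{-1}\le\mathcal Z_N(t)^{1/t}\le\mathcal Z_N(t')^{1/t'}$. Letting $t'\uparrow t_c$, we see that it only remains to prove $m_N^{-1}\ge N^{\mathfrak f(t_c)-o(1)}$. When $q<\sqrt{2\beta}$ this follows from Theorem 1, since $\mathfrak f(q)=\kappa$. Otherwise $t_c=\sqrt{2\beta}$, and for $t_1<t_2<t_c$,
\[
m_N^{-1}\ge\left(\frac{\mathcal Z_N(t_2)}{\mathcal Z_N(t_1)}\right)^{1/(t_2-t_1)}=N^{(t_1+t_2)/2\beta+o(1)} .
\]
The exponent tends to $t_c/\beta=\mathfrak f(t_c)$ as $t_1,t_2\uparrow t_c$.\eop

The limit of $\log\mathcal Z_N(t)/\log N$ has left derivative $t_c/\beta$ and right derivative $\mathfrak f(t_c)$ at $t_c$. These differ exactly when $\lambda<1$, and the transition is then of first order. For the CUE it occurs at inverse temperature $-3/4$, where the entropy, in units of $\log N$, drops from $7/16$ to zero. At the freezing point $+1$ of \cite{FHK}, by contrast, the entropy vanishes continuously.

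In summary, the lowest local maximum of a CUE characteristic polynomial comes from a moderately close pair of eigenvalues lying where the polynomial is moderately small. Its law is governed by a subcritical multiplicative chaos, whereas that of the highest maximum is governed by the critical one. The limit law for $|\beta-3|\ge2\sqrt2$, and the conjecture for $\zeta(1/2+it)$, remain open.

\end{document}
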